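\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Linear-time, Constant-pass Quadratic Optimization Solvers\\
with Adaptive Two-sided Sketching Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sketching-based solvers for regularized least-squares when the effective dimension $d_e$ is unknown. The adaptive solver of Lacotte and Pilanci converges linearly, but its error bound has a prefactor that grows with the condition number and with $d_e$. We first remove this prefactor for every embedding with the standard moment property. We then give an adaptive solver that divides the error by the input size $N=\nnz(A)+n+d$ at every iteration. With high probability it reaches any inverse-polynomial accuracy in $O(N+d_e^{\omega})$ arithmetic operations, where $\omega>2$ is any attainable exponent of matrix multiplication. It makes a constant number of passes over the data and uses $O(d+N^{\eta}d_e^2)$ words of memory, for any fixed $\eta>0$. These bounds hide no logarithm and do not depend on the condition number. Earlier high-accuracy bounds in terms of $d_e$ multiply the input size by logarithmic factors, even when $d_e$ is known. Both methods provide a sharp termination criterion and an estimate of the effective dimension. The main tool is a notion of approximate inverse that moves between the primal and dual problems without the error amplification of the Woodbury identity.
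\end{abstract}

\section{Introduction}

The subject of this paper is the convex quadratic program
\begin{align}\label{eq:problem}
x^*:=\argmin_{x\in\R^d}\Big\{f(x):=\tfrac12\,x^\top Hx-b^\top x\Big\},\qquad H=A^\top A+\nu^2\Lambda,
\end{align}
with $A\in\R^{n\times d}$, $\nu>0$ and $\Lambda$ positive diagonal. The error of an iterate $x_t$ is $\delta_t:=\frac12\|x_t-x^*\|_H^2$. A sketching-based solver draws a random $S\in\R^{m\times n}$ and uses $H_S=A^\top S^\top SA+\nu^2\Lambda$ to precondition a first-order method~\cite{RT08,PW16}. Gradient descent then becomes the iterative Hessian sketch (IHS), and the other standard choice is the preconditioned conjugate gradient method (PCG). The required sketch size is governed by
\[
d_\nu:=\tr(AH^{-1}A^\top)\;\le\; d_e:=d_\nu/\|AH^{-1}A^\top\|_2 .
\]
The effective dimension $d_e$ can be far below $d$, but it is not available to the solver.

Lacotte and Pilanci~\cite{LP21} deal with this by doubling $m$ whenever an iteration is too slow. Suppose that $m_\delta/\rho$ rows give distortion $\sqrt\rho$ with probability $1-\delta$, and that the first-order method then satisfies $\delta_t\le\alpha\,\phi(\rho)^t\delta_0$. Their main result~\cite[Theorem 4.1]{LP21} concerns the doubling scheme started at $m_{\rm init}$. With probability $1-(1+K)\delta$, the scheme uses at most $\max\{m_{\rm init},2m_\delta/\rho\}$ rows and
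\begin{align}\label{eq:LP}
\frac{\delta_t}{\delta_0}\le\alpha\,\phi(\rho)^t\,(c_{\alpha,\rho}\,\kappa)^{K}\,2^{K^2},\qquad K=\Big\lceil\log_2\frac{m_\delta}{\rho\,m_{\rm init}}\Big\rceil_+ ,
\end{align}
where $\kappa=1+\|A\|_2^2/\nu^2$ and $c_{\alpha,\rho}=\alpha\frac{1+\sqrt\rho}{1-\sqrt\rho}$. For constant $\rho$, this guarantees relative error $\varepsilon$ after $O(\log\frac1\varepsilon+K\log\kappa+K^2)$ passes over $A$. They leave open how to stop such a method without being overly conservative, and whether $d_e$ can be read off its final sketch size.

Several other works choose the size of a preconditioner from the data. For Gaussian sketches, Romanov, Zhang and Pilanci~\cite{RZP24} find $m\asymp d_\nu$ with a test based on the Marchenko--Pastur law. Ridge leverage score sampling adapts to $d_\nu$ at the price of logarithmic factors~\cite{MM17,AG18}. Nystr\"om and CUR preconditioners can be grown until an error estimate is small~\cite{FTU23,HCN26}.

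A second line of work lowers the running time. Sketch-and-solve methods read $A$ only a few times, but their sketch size is polynomial in $1/\varepsilon$~\cite{ACW17,KW22}. At high accuracy, the best bound in terms of $d_\nu$ that we know is due to Derezi\'nski, Musco and Yang~\cite[Theorem 3.1]{DMY25}. They solve the preconditioner's own linear system with further sketches. Given a size parameter of order $d_\nu$, their method takes
\begin{align}\label{eq:DMY}
\wt O\big(\nnz(A)\log^3(\kappa/\varepsilon)+d_\nu^{\omega}\big)
\end{align}
operations, where $\wt O$ hides logarithms of the dimensions. Derezi\'nski and Sidford~\cite{DS25} use recursive preconditioning, including an alternation of primal and dual sketches. For polynomially bounded $\kappa$ they obtain $\wt O((\nnz(A)+d^2)\log\frac1\varepsilon)+O(k^\omega)$, where $k$ counts the outlying singular values. Without regularization, subspace embeddings can be computed in $O(\nnz(A)+d^\omega)$ operations~\cite{CDDR24}, following~\cite{CCKW22}, and it is known that oversized sketches reduce the iteration count~\cite{LP19}. Those results scale with $d$ rather than $d_\nu$.

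Our aim is to remove every factor that multiplies $\nnz(A)$ in~\eqref{eq:DMY}, for all inverse-polynomial accuracies, and to do so without knowing $d_\nu$.

\subsection{Notations}

We replace $A$, $x$ and $b$ by $\nu^{-1}A\Lambda^{-1/2}$, $\nu\Lambda^{1/2}x$ and $\nu^{-1}\Lambda^{-1/2}b$. This preserves $\nnz(A)$, $d_\nu$, $d_e$ and $\delta_t$, so from now on $H=I+A^\top A$. If $\|A\|_2\ge1$ then $d_e\le2d_\nu$. Otherwise $H$ has condition number at most $2$.

We write $\|\cdot\|$ for the Euclidean and operator norms. For symmetric matrices, $P\approx_\theta Q$ means $(1-\theta)Q\preceq P\preceq(1+\theta)Q$. For a matrix $X$ with rows $X_i^\top$ and singular values $\sigma_j$, we set
\[
H(X):=I+X^\top X,\qquad \tau_i(X):=X_i^\top H(X)^{-1}X_i,\qquad \df(X):=\sum_i\tau_i(X)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.
\]
Thus $\df(X)=\df(X^\top)$ and $\df(A)=d_\nu$. Matrices with no rows are allowed, with $H(X)=I$.

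The input size is $N:=\nnz(A)+n+d$. As in~\cite{LP21,DMY25}, we count operations in exact real arithmetic. A uniform or Gaussian draw has unit cost. The matrix $A$ is read-only and is stored as the lists of non-zero entries of its rows. A \emph{pass} is one sequential reading of these lists, and \emph{memory} counts all other words.

We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. They can then be inverted at the same cost~\cite{BH74}. The classical value is $\omega=3$, and a recent preprint~\cite{OAI26} gives every $\omega>9/4$. We also fix $\eta\in(0,1-2/\omega]$ and an integer $a\ge1$, and we set
\begin{align}\label{eq:param}
c:=a+2,\qquad q:=\lceil22/\eta\rceil,\qquad r:=2cq,\qquad\beta:=N^{1/q}.
\end{align}
Constants in $O(\cdot)$ depend only on these fixed choices, and $\wt O(\cdot)$ also hides powers of $\log N$. We assume that $N$ exceeds a constant, so that $\beta$ dominates every constant and every power of $\log N$ that appears below. Smaller inputs are solved directly.

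\subsection{Overview of the Contributions}

\subsubsection*{An adaptive solver in linear time}
Our main result, Theorem~\ref{thm:main}, replaces~\eqref{eq:LP} by
\[
\delta_t/\delta_0\le N^{-t}\qquad\text{for all }t\ge0 .
\]
The set-up and each iteration take $O(1)$ passes. For $\varepsilon=N^{-O(1)}$, the whole solver uses
\begin{align}\label{eq:headline}
O(N+d_\nu^\omega)\ \text{operations},\qquad O(1)\ \text{passes},\qquad O\big(d+N^\eta(1+d_\nu)^2\big)\ \text{words}.
\end{align}
The operation count is that of reading the input and inverting one matrix of order $d_\nu$. The sketch in~\cite{LP21} occupies $md$ words, with a guarantee on $m$ of order at least $d_e$. Lemma~\ref{lem:lower} shows that a rate of the form $N^{-\Theta(t)}$ is the best possible for Krylov methods with a low-rank preconditioner. The bound of~\cite{DS25} is incomparable with ours: it has logarithmic factors and a $d^2$ term, but its parameter $k$ can be smaller than $d_\nu$.

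\subsubsection*{Adaptivity without a prefactor}
Theorem~\ref{thm:main} chooses its own sketches. Theorem~\ref{thm:oblivious} keeps the embeddings and first-order methods of~\cite{LP21} and deletes the factor $(c_{\alpha,\rho}\kappa)^K2^{K^2}$ from~\eqref{eq:LP}. It stops doubling when $\df(SA)$ is small. This is essentially the statistic that~\cite{RZP24} analyze for Gaussian sketches, and a rescaling argument extends it to general embeddings. Both of our methods come with the termination criterion and the dimension estimate that~\cite{LP21} ask for.

\subsubsection*{Techniques and their origin}
Sketching both sides of $A$, and moving between primal and dual systems, are ideas from~\cite{DMY25,DS25}. Inexact inner solves cost a factor $\log\kappa$ there. We avoid this with \emph{strong inverses} (Theorem~\ref{thm:lift}), which are our main new ingredient. The formula that builds them has the algebraic form of Mandel's balancing preconditioner~\cite{Man93}. Our sampler is the undersampling scheme of Cohen et al.~\cite{CLMMPS15}, whose ridge version appears in~\cite{AG18}. We run it on a fixed schedule of constant length that does not involve $d_\nu$. Estimating leverage scores up to a small power of $N$ with a constant number of Gaussian vectors goes back to~\cite{LMP13,CLMMPS15}.

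\subsection{Open Questions}

The cancellations that make our bounds independent of $\kappa$ use exact arithmetic, and we do not know what precision a floating-point version needs. The constants in Theorem~\ref{thm:main} are large, and we report no experiments. It would be useful to find the least number of passes compatible with the other two bounds in~\eqref{eq:headline}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Randomized Sketches}

\begin{definition}
A matrix $S$ is a \emph{$\theta$-sketch of $X$} if $H(SX)\approx_\theta H(X)$. For an integer $k\ge1$, a random matrix $S$ is a \emph{$(k,\theta,\delta)$-embedding} if there is $\ell\ge2$ such that
\[
\E\,\|U^\top S^\top SU-I\|^\ell\le\delta\,(\theta/2)^\ell
\]
for every $U$ with at most $2k$ orthonormal columns.
\end{definition}

The second notion is the moment property of Cohen, Nelson and Woodruff~\cite{CNW16}, which~\cite{LP21} invoke for their bounds on $m_\delta$. For a family of embeddings, $m_\delta(k,\theta)$ denotes a number of rows at which it holds. One can take $O((k+\log\frac1\delta)/\theta^2)$ for sub-Gaussian embeddings and $O(k^2/(\delta\theta^2))$ for the sparse transform with one non-zero entry per column. For the subsampled randomized Hadamard transform (SRHT), $k/\theta^2$ rows suffice up to logarithmic factors.

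We use the following result of~\cite{CDDR24}; see~\cite{Hei26} for the optimal sparsity. For $k\ge1$ and $\delta_0\in(0,\frac12)$, there is a sparse sign matrix $S$ with $O(k+\log^4(k/\delta_0))$ rows such that
\[
\Prob\big(\|U^\top S^\top SU-I\|>1/40\big)\le\delta_0
\]
for every $U$ with at most $2k$ orthonormal columns. Its columns have unit norm and $O(\log^4(k/\delta_0))$ non-zero entries.

\begin{lemma}\label{lem:sparse}
For $p\le N$ and $k=O(N)$, there is a $(k,\frac1{10},N^{-c})$-embedding $S$ with $p$ columns, $O(k+\log^8N)$ rows, $O(\log^8N)$ non-zero entries per column, and $\|S\|^2\le N$.
\end{lemma}

We call this matrix a \emph{sparse $k$-embedding}. The next lemma controls the effective dimension of a sketched matrix.

\begin{lemma}\label{lem:df}
Let $T:=\tr(H(X)^{-1}X^\top S^\top SX)$. For every $S$ we have $\df(SX)\le\df(X)+T$. If $S$ is a $\theta$-sketch of $X$ with $\theta<1$, then $\frac{T}{1+\theta}\le\df(SX)\le\frac{T}{1-\theta}$.
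\end{lemma}

Let $Y_i$ be independent positive semidefinite $s\times s$ random matrices, each either deterministic or of norm at most $R$. If $\mu\ge\|\sum_i\E Y_i\|$, the matrix Bernstein inequality~\cite[Theorem 6.1.1]{Tro15} gives
\begin{align}\label{eq:bern}
\Prob\Big(\Big\|\sum_i(Y_i-\E Y_i)\Big\|\ge t\Big)\le2s\exp\Big(-\frac{t^2/2}{R(\mu+t/3)}\Big).
\end{align}

\subsection{Preconditioned First-order Methods and the Newton Decrement}

Following~\cite[Condition 2.4]{LP21}, a method has \emph{$(\rho,\phi(\rho),\alpha)$-linear convergence} if its iterates with preconditioner $H_S$ satisfy $\delta_t\le\alpha\phi(\rho)^t\delta_0$ whenever $H_S\approx_{\sqrt\rho}H$. Given an approximation $M$ of $H^{-1}$, the approximate Newton decrement is $\wt\delta_t:=\frac12\nabla f(x_t)^\top M\nabla f(x_t)$.

\begin{lemma}\label{lem:rate}
Let $M\approx_\theta H^{-1}$ with $\theta<1$. Then $|\wt\delta_t-\delta_t|\le\theta\delta_t$. Both the iteration $x_{t+1}=x_t-M\nabla f(x_t)$ and PCG with preconditioner $M^{-1}$ satisfy $\delta_t\le\theta^{2t}\delta_0$.
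\end{lemma}

\subsection{Proofs of Results in Section~\ref{sec:prelim}}

\subsubsection{Proof of Lemma~\ref{lem:sparse}}
Use the cited matrix with $\ell=\lceil c\log_2N\rceil+1$ and $\delta_0=(40N)^{-\ell}$. Since $\|S\|^2\le\|S\|_F^2\le N$, the deviation $\|U^\top S^\top SU-I\|$ never exceeds $N$. Its $\ell$-th moment is therefore at most $40^{-\ell}+N^\ell\delta_0=2^{1-\ell}20^{-\ell}\le N^{-c}20^{-\ell}$.

\subsubsection{Proof of Lemma~\ref{lem:df}}
Write $P=H(X)$ and $Q=H(SX)$. Expanding $(Q^{-1}-P^{-1})Q(Q^{-1}-P^{-1})\succeq0$ gives $Q^{-1}\succeq2P^{-1}-P^{-1}QP^{-1}$. Since $P^{-2}\preceq P^{-1}$,
\[
\df(SX)-\df(X)=\tr P^{-1}-\tr Q^{-1}\le\tr(P^{-2}-P^{-1})+\tr(P^{-2}X^\top S^\top SX)\le T .
\]
The second claim follows from $\df(SX)=\tr(Q^{-1}X^\top S^\top SX)$ and $\frac1{1+\theta}P^{-1}\preceq Q^{-1}\preceq\frac1{1-\theta}P^{-1}$.

\subsubsection{Proof of Lemma~\ref{lem:rate}}
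The first claim holds because $\delta_t=\frac12\nabla f(x_t)^\top H^{-1}\nabla f(x_t)$. The stationary iteration multiplies $H^{1/2}(x_t-x^*)$ by $I-H^{1/2}MH^{1/2}$, which has norm at most $\theta$. PCG minimizes the error over an affine Krylov space that contains the stationary iterate.

\section{Convergence Guarantees and Strong Inverses}\label{sec:conv}

We begin with a limit on the attainable rate. The inverse of $H_S$ has the form $I+L$, where the range of $L$ lies in a subspace $V$ of dimension at most $m$. Consider a method that starts at $x_0=0$ and builds vectors from $b$ by linear combinations, products with such matrices, and fewer than $t$ products with $H$. It stays in the space $\mathcal K_t:=\sum_{j<t}H^j(\R b+V)$.

\begin{lemma}\label{lem:lower}
Let $t\ge1$ and $(t+1)(m+1)<d$. There is $A\in\R^{d\times d}$ with $N\le3d$ and $d_e\le3$ with the following property. For every subspace $V$ of dimension at most $m$, there is $b\ne0$ such that every $x\in\mathcal K_t$ has $\frac12\|x-x^*\|_H^2\ge(22d)^{-2t}\delta_0$.
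\end{lemma}

\subsection{Iterative Refinement}

For $1/N\le\theta\le1/10$, put
\[
\ell(\theta):=\Big\lceil\frac{5\log N}{\log(1/(5\theta))}\Big\rceil .
\]
Then $\ell(1/10)=O(\log N)$, whereas $\ell(1/\beta)=O(1)$.

\begin{lemma}\label{lem:refine}
Let $S$ be a $\theta$-sketch of $X$ with $1/N\le\theta\le1/10$, and let $M'\approx_{3/N}H(SX)^{-1}$. Then
\begin{align}\label{eq:refine}
M:=\sum_{j=0}^{\ell(\theta)-1}\big(I-M'H(X)\big)^jM'
\end{align}
is symmetric and $M\approx_{N^{-5}}H(X)^{-1}$.
\end{lemma}

\subsection{Strong Inverses}

Lemma~\ref{lem:refine} lets us compress the rows of a matrix $B$. Compressing its columns gives an approximation of $H(B^\top)^{-1}$, and one would like to return to $H(B)^{-1}$ through the Woodbury identity
\[
H(B)^{-1}=I-B^\top H(B^\top)^{-1}B .
\]
However, a relative error $\theta$ in the inner inverse can become a relative error $\theta\|B\|^2$ in the result. We therefore measure accuracy in a way that treats rows and columns alike. Let
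\[
G(X):=\begin{bmatrix}I&X^\top\\X&-I\end{bmatrix},\qquad\bar X:=\begin{bmatrix}I\\X\end{bmatrix}.
\]
Direct multiplication shows that
\begin{align}\label{eq:G}
G(X)^2=\diag\big(H(X),H(X^\top)\big),\qquad G(X)^{-1}=\bar XH(X)^{-1}\bar X^\top-\diag(0,I).
\end{align}
In particular $\|G(X)^{-1}\|\le1$.

\begin{definition}
A symmetric matrix $Z$ is a \emph{strong inverse for $X$} if $\|G(X)-G(X)\,Z\,G(X)\|\le1/N$.
\end{definition}

The tolerance is absolute, however large $\|X\|$ may be.

\begin{lemma}\label{lem:strong}
Let $Z$ be a strong inverse for $X$.
\begin{enumerate}
\item[(i)] We have $\|G(X)Z\|\le2$ and $\|Z\|\le2$. The upper left block $M$ of $Z^2$ satisfies $M\approx_{3/N}H(X)^{-1}$.
\item[(ii)] With $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, the matrix $-JZJ^\top$ is a strong inverse for $X^\top$.
\end{enumerate}
\end{lemma}

Strong inverses also pass through a sketch, at a cost that does not involve $\|X\|$.

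\begin{theorem}\label{thm:lift}
Let $S$ be a $\theta$-sketch of $X$ with $1/N\le\theta\le1/10$ and $\|S\|^2\le N$. Let $Z'$ be a strong inverse for $SX$, let $M'$ be the upper left block of $(Z')^2$, and define $M$ by~\eqref{eq:refine}. Put $G=G(X)$ and
\[
\Sigma=\diag(I,S),\qquad Z_0=\Sigma^\top Z'\Sigma,\qquad Z_1=\bar XM\bar X^\top-\diag(0,I).
\]
Then
\begin{align}\label{eq:lift}
Z:=2Z_0-Z_0GZ_0+(I-Z_0G)\,Z_1\,(I-GZ_0)
\end{align}
is a strong inverse for $X$. A product with $Z$ takes $O(\ell(\theta))$ vector additions and products with $Z'$, $X$, $X^\top$, $S$ and $S^\top$.
\end{theorem}

\subsection{Proofs of Results in Section~\ref{sec:conv}}

\subsubsection{Proof of Lemma~\ref{lem:lower}}
Let $A$ be diagonal. Give $H$ one eigenvalue equal to $2$. Let its other eigenvalues take the values $h_j=1+j/(td)$ for $0\le j\le t$, each with multiplicity at least $m+1$. Then $d_\nu\le3/2$ and $\|A\|=1$, so $d_e\le3$.

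For each $j$, choose a unit eigenvector $w_j$ for $h_j$ that is orthogonal to $V$, and set $b=\sum_jw_j$. For $x\in\mathcal K_t$, there is a polynomial $Q$ of degree at most $t$ with $Q(0)=1$ and $w_j^\top(b-Hx)=Q(h_j)$ for all $j$. Lagrange interpolation and $h_j\le2$ give
\[
1=Q(0)\le\max_j|Q(h_j)|\sum_{j=0}^t\frac{(2td)^t}{j!\,(t-j)!}\le(4ed)^t\max_j|Q(h_j)| .
\]
Hence $\|x-x^*\|_H^2=\|b-Hx\|_{H^{-1}}^2\ge\frac12(4ed)^{-2t}$, while $\|x^*\|_H^2\le t+1$. The claim follows from $2(t+1)\le4^t$ and $8e\le22$.

\subsubsection{Proof of Lemma~\ref{lem:refine}}
The eigenvalues of $P:=H(X)^{1/2}M'H(X)^{1/2}$ lie in $[\frac{1-3\theta}{1+\theta},\frac{1+3\theta}{1-\theta}]\subseteq[1-5\theta,1+5\theta]$. Moreover $H(X)^{1/2}MH(X)^{1/2}=I-(I-P)^{\ell(\theta)}$, and $(5\theta)^{\ell(\theta)}\le N^{-5}$.

\subsubsection{Proof of Lemma~\ref{lem:strong}}
Write $G=G(X)$. Since $\|G^{-1}\|\le1$, we have $\|I-GZ\|\le1/N$, which gives both norm bounds. The eigenvalues of $GZ^2G=(GZ)(GZ)^\top$ lie between $(1-1/N)^2$ and $(1+1/N)^2$. So $Z^2\approx_{3/N}G^{-2}$, and (i) follows from~\eqref{eq:G}. For (ii), the matrix $J$ is orthogonal and $G(X^\top)=-JGJ^\top$.

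\subsubsection{Proof of Theorem~\ref{thm:lift}}
We first show that $E:=G-GZ_0G$ has norm $O(N)$. Put $C=SX$, $G'=G(C)$ and $L=XH(C)^{-1}C^\top$, so that $X-LC=XH(C)^{-1}$. The sketch property gives $X^\top X\preceq2H(C)$, hence $\|XH(C)^{-1/2}\|\le2$. Both $H(C)^{-1/2}$ and $H(C)^{-1/2}C^\top$ have norm at most $1$. Therefore
\[
\|L\|\le2,\qquad\|X-LC\|\le2 .
\]
With $\Xi=\diag(I,L)$, block multiplication gives
\begin{align*}
F_1&:=G\Sigma^\top-\Xi G'=\begin{bmatrix}0&0\\X-LC&L-S^\top\end{bmatrix},\\
F_2&:=G-\Xi G'\Xi^\top=\begin{bmatrix}0&(X-LC)^\top\\X-LC&LL^\top-I\end{bmatrix}.
\end{align*}
For $N\ge16$ we have $\|F_1\|\le4+\sqrt N\le2\sqrt N$, $\|F_2\|\le5$ and $\|\Xi\|\le2$. Substituting $G\Sigma^\top=\Xi G'+F_1$ into the definition of $E$ yields
\[
E=F_2+\Xi(G'-G'Z'G')\Xi^\top-F_1Z'G'\Xi^\top-\Xi G'Z'F_1^\top-F_1Z'F_1^\top .
\]
By Lemma~\ref{lem:strong}(i), $\|E\|\le5+4/N+16\sqrt N+8N\le13N$.

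Next, $\bar XH(X)^{-1/2}$ has orthonormal columns. So~\eqref{eq:G} and Lemmas~\ref{lem:strong}(i) and~\ref{lem:refine} give $\|G^{-1}-Z_1\|\le N^{-5}$.

Finally, the right side of~\eqref{eq:lift} equals $G^{-1}$ when $Z_1$ is replaced by $G^{-1}$. Hence
\[
G^{-1}-Z=(I-Z_0G)(G^{-1}-Z_1)(I-GZ_0).
\]
Multiplying by $G$ on both sides gives
\[
\|G-GZG\|=\|E\,(G^{-1}-Z_1)\,E\|\le169\,N^{-3}\le1/N .
\]
The symmetry of $Z$ and the operation count are read from~\eqref{eq:refine} and~\eqref{eq:lift}.

\section{Adaptive Sketch-size First-order Methods}\label{sec:adaptive}

Our first method chooses the sketch size before iterating. It looks at the effective dimension of the sketch, which is available from $\df(SA)=m-\tr(I_m+SAA^\top S^\top)^{-1}$ or from $\df(SA)=d-\tr H_S^{-1}$. Computing it costs the same as factorizing $H_S$, up to a constant.

\begin{algorithm}[ht]
\caption{Adaptive first-order method with a trace test.}\label{alg:trace}
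\begin{enumerate}
\item For $k=1,2,4,\dots$, draw a fresh $S$ with $m_\delta(k,\sqrt\rho)$ rows. Stop as soon as $\df(SA)<k/2$.
\item Run the first-order method with preconditioner $H_S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:oblivious}
Let $\rho\in(0,1/4]$, consider a method with $(\rho,\phi(\rho),\alpha)$-linear convergence, and put $K=\lceil\log_2(1+6d_\nu)\rceil$. With probability at least $1-2(1+K)\delta$, Algorithm~\ref{alg:trace} stops after at most $K$ doublings with $d_\nu\le k\le\max\{1,12d_\nu\}$, and for all $b$, $x_0$ and $t\ge0$,
\[
\delta_t\le\alpha\,\phi(\rho)^t\,\delta_0,\qquad|\delta_t-\wt\delta_t|\le\sqrt\rho\,\wt\delta_t,\qquad\tfrac12d_\nu\le\df(SA)\le3d_\nu .
\]
Here $\wt\delta_t$ is computed with $M=H_S^{-1}$.
\end{theorem}

Unlike the scheme of~\cite{LP21}, this method needs the function $m_\delta(\cdot,\cdot)$ of the embedding family. It also keeps doubling until $k\ge d_\nu$, even when a smaller sketch would happen to work for the given $b$.

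Our second method samples rows of $A$, and then columns of the sampled rows, both with distortion $1/\beta$. This leaves a small submatrix, the \emph{core}, which is copied to memory. Doubling and all other steps of logarithmic length take place inside the core. The sampler is Algorithm~\ref{alg:sample}. It calls a routine \textsc{Inv} that approximates $H(Y)^{-1}$ for a weighted sample $Y$ of rows. The parameters are those of~\eqref{eq:param}, and all random choices are fresh.

\begin{algorithm}[ht]
\caption{$\textsc{Sample}(X,\textsc{Inv})$.}\label{alg:sample}
\begin{enumerate}
\item Set $u_i=1$ for every row $i$ of $X$.
\item For each stage $j=1,\dots,q$, put $\pi_j=\beta^j/N$ and perform the following round $r$ times.
\begin{enumerate}
\item Form $Y$ by keeping each row $i$ independently with probability $\pi_ju_i$, scaled by $u_i^{-1/2}$.
\item Let $M_Y=\textsc{Inv}(Y)$. For $l=1,\dots,r$, compute $g_l=M_Y(g_l'+Y^\top g_l'')$, where $g_l'$ and $g_l''$ are independent standard Gaussian vectors.
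\item Replace each $u_i$ by $\min\{u_i,\ \beta^2\sum_{l}(g_l^\top X_i)^2\}$.
\end{enumerate}
\item Return the matrix $S$ that keeps each row $i$ independently with probability $p_i=\min\{1,\beta^3u_i+1/N\}$ and scales it by $p_i^{-1/2}$.
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg:main}, the matrices produced by~\eqref{eq:refine} and~\eqref{eq:lift} are never formed. They are kept as procedures for matrix-vector products.

\begin{algorithm}[ht]
\caption{Adaptive two-sided preconditioner.}\label{alg:main}
$\textsc{Core}(C)$, for a matrix $C$ held in memory:
\begin{enumerate}
\item For $k=1,2,4,\dots$, draw a sparse $k$-embedding $S_1$ and a sparse $3k$-embedding $S_2$, and form $C'=S_2(S_1C)^\top$. Stop as soon as $\df(C')<k/4$.
\item Compute $G(C')^{-1}$. Apply Theorem~\ref{thm:lift} with $S_2$, then Lemma~\ref{lem:strong}(ii), then Theorem~\ref{thm:lift} with $S_1$, using $\theta=1/10$ both times. Call the result $Z_C$.
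\item Return $Z_C$ and the upper left block $M_C$ of $Z_C^2$. When used as \textsc{Inv}, return only $M_C$.
\end{enumerate}
$\textsc{Wide}(B)$, for a weighted sample $B$ of rows of $A$:
\begin{enumerate}
\item Let $R=\textsc{Sample}(B^\top,\textsc{Core})$ and $C=RB^\top$, and run $\textsc{Core}(C)$.
\item Apply Theorem~\ref{thm:lift} to $Z_C$, with the sketch $R$ of $B^\top$ and $\theta=1/\beta$. Then apply Lemma~\ref{lem:strong}(ii), and call the result $Z_B$. Return the upper left block $M_B$ of $Z_B^2$.
\end{enumerate}
$\textsc{Main}(A)$:
\begin{enumerate}
\item Let $S=\textsc{Sample}(A,\textsc{Wide})$, $B=SA$ and $M_B=\textsc{Wide}(B)$. Let $C$ be the final core of this last call.
\item Return the operator $M$ of~\eqref{eq:refine} with $X=A$, $M'=M_B$ and $\theta=1/\beta$.
\item Return the average $\widehat d$ of $g^\top CM_CC^\top g$ over $\lceil\beta^3\rceil$ standard Gaussian vectors $g$.
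\end{enumerate}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Fix $\omega$, $\eta\in(0,1-2/\omega]$ and $a\ge1$. Algorithm~\ref{alg:main} receives no information on the spectrum of $A$. With probability at least $1-N^{-a}$, all of the following hold.
\begin{enumerate}
\item[(i)] It finishes in $O(N+d_\nu^\omega)$ operations and $O(1)$ passes, with $O(d+N^\eta(1+d_\nu)^2)$ words of memory. Every matrix that it inverts has order $O(d_\nu+\log^8N)$.
\item[(ii)] Its output satisfies $M\approx_{1/N}H^{-1}$. A product with $M$ takes $O(N+N^\eta d_\nu^2)$ operations and $O(1)$ passes, within the same memory.
\item[(iii)] For all $b$, $x_0$ and $t\ge0$, the iteration $x_{t+1}=x_t-M\nabla f(x_t)$ and PCG with preconditioner $M^{-1}$ both satisfy
\[
\delta_t\le N^{-t}\,\delta_0,\qquad|\wt\delta_t-\delta_t|\le\delta_t/N .
\]
\item[(iv)] The estimate $\widehat d$ satisfies $|\widehat d-d_\nu|\le N^{-\eta/50}(1+d_\nu)$.
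\end{enumerate}
\end{theorem}

\subsection{Computational Complexity of Adaptive Methods}

By Theorem~\ref{thm:main}, relative error $\varepsilon\in(0,1)$ is reached in
\begin{align}\label{eq:total}
O\Big(d_\nu^\omega+(N+N^\eta d_\nu^2)\Big\lceil\frac{\log(1/\varepsilon)}{\log N}\Big\rceil\Big)
\end{align}
operations and $O(\lceil\log(1/\varepsilon)/\log N\rceil)$ passes. The choice of $\eta$ ensures that
\begin{align}\label{eq:young}
N^\eta z^2\le N^{1-2/\omega}(z^\omega)^{2/\omega}\le N+z^\omega\qquad\text{for all }z\ge0,
\end{align}
so~\eqref{eq:total} implies~\eqref{eq:headline}. An iteration costs $O(N)$ whenever $d_\nu\le N^{(1-\eta)/2}$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\caption{Operations needed for accuracy $\varepsilon=N^{-O(1)}$. The first row uses classical matrix multiplication, which corresponds to $\omega=3$. The third row assumes $\kappa\le N^{O(1)}$, and $k\le2d_\nu$ is the number of singular values of the normalized matrix $A$ above $1$.}\label{tab}
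\centering\small
\begin{tabular}{lll}
\toprule
Method&Operations&Size parameter\\
\midrule
\cite{LP21} with the SRHT, from~\eqref{eq:LP}&$O(nd(\log N+\log d_e\log(\kappa d_e)))+\wt O(d\,d_e^2)$&adaptive\\
\cite{DMY25}&$\wt O(N\log^3(\kappa N)+d_\nu^\omega)$&given\\
\cite{DS25}&$\wt O(N+d^2)+O(k^\omega)$&given\\
Theorem~\ref{thm:main}&$O(N+d_\nu^\omega)$&adaptive\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Termination]
Stop at the first $t$ with $\wt\delta_t\le\frac{N-1}{N+1}\,\varepsilon\,\wt\delta_0$. By (iii), this guarantees $\delta_t\le\varepsilon\delta_0$. The test is passed as soon as $\delta_t\le(\frac{N-1}{N+1})^2\varepsilon\delta_0$. For Algorithm~\ref{alg:trace}, the same holds with $\frac{1-\sqrt\rho}{1+\sqrt\rho}$ in place of $\frac{N-1}{N+1}$.
\end{remark}

\begin{remark}[Optimality of the rate]
Our solver belongs to the class covered by Lemma~\ref{lem:lower}. Let $Bv=0$ and $Rv=0$, put $w=(0,v)$, and take $X=B^\top$ in Theorem~\ref{thm:lift}. Then $Gw=Z_1w=-w$ and $Z_0w=0$, so $Zw=-w$ and $M_Bv=v$. The range of the symmetric matrix $M_B-I$ is therefore contained in the span of the rows of $B$ and $R$. Each iteration uses $O(1)$ products with $H$. Within this class, the rate in (iii) is optimal up to the constant in the exponent.
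\end{remark}

\subsection{Proofs of Results in Section~\ref{sec:adaptive}}

These proofs use Theorems~\ref{thm:trace} and~\ref{thm:sample}, which are proved independently in Section~\ref{sec:proofs}.

\subsubsection{Proof of Theorem~\ref{thm:oblivious}}
Apply Theorem~\ref{thm:trace} with $X=A$ and $\theta=\sqrt\rho$ to the draws for $k=2^0,\dots,2^K$, and take a union bound. If $k<d_\nu$, then $\df(SA)\ge k/2$ and the loop continues. If $k>6d_\nu$, then $\df(SA)\le3d_\nu<k/2$ and the loop stops. This gives the range of the final $k$. Theorem~\ref{thm:trace}(i) then gives the bounds on $\df(SA)$ and $H_S\approx_{\sqrt\rho}H$. The rate follows from the definition of linear convergence. The bound on the decrement follows from $H^{-1}\approx_{\sqrt\rho}H_S^{-1}$.

\subsubsection{Proof of Theorem~\ref{thm:main}}
Call a probability \emph{negligible} if it is $O(N^{1-c})$. Sampling never repeats an index, so every input of \textsc{Core}, \textsc{Wide} and \textsc{Sample} has at most $N$ rows and at most $N$ columns. Each call is analyzed conditionally on everything that precedes it.

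\paragraph{The routine \textsc{Core}.}
Let $C$ have at most $m$ rows and at most $m$ columns, with $1\le m\le N$. For each of the $O(\log N)$ values $k\le\max\{1,72\df(C)\}$ in the loop, apply Theorem~\ref{thm:trace} to $(C,S_1)$ and to $((S_1C)^\top,S_2)$. Outside an event of negligible probability, we obtain two cases.
\begin{itemize}
\item If $\df(C)>k$, then $\df(S_1C)\ge k/2$. Hence $\df(C')\ge\frac12\min\{\df(S_1C),3k\}\ge k/4$, and the loop continues.
\item If $\df(C)\le k$, then $\df(S_1C)\le3\df(C)\le3k$. Hence $S_1$ and $S_2$ are both $\frac1{10}$-sketches, and $\df(C')\le9\df(C)$. The loop stops if $k>36\df(C)$.
\end{itemize}
So the loop stops in the second case, with $k\le\max\{1,72\df(C)\}$. The exact inverse $G(C')^{-1}$ is a strong inverse for $C'$. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:strong}, $Z_C$ is a strong inverse for $C$ and $M_C\approx_{3/N}H(C)^{-1}$.

Since $\df(C)\le m$, all matrices involved have dimensions $O(m+\log^8N)$. Forming the sketches costs $\wt O(m^2)$. Computing $\df(C')$ or $G(C')^{-1}$ costs $O((k+\log^8N)^\omega)$. Summing over the powers of two, the call takes
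\begin{align}\label{eq:corecost}
O(\df(C)^\omega)+\wt O(m^2)
\end{align}
operations and $\wt O(m^2)$ words. A product with $Z_C$ or $M_C$ consists of $O(\log^2N)$ products with these matrices, so it costs $\wt O(m^2)$. Nothing here reads $A$.

\paragraph{Correctness.}
We have shown that \textsc{Core} satisfies the hypothesis of Theorem~\ref{thm:sample}. So in a call of \textsc{Wide}, outside a negligible event, $R$ is a $\frac1\beta$-sketch of $B^\top$ with $\|R\|^2\le N$, and $Z_C$ is a strong inverse for $RB^\top$. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:strong}, $Z_B$ is a strong inverse for $B$ and $M_B\approx_{3/N}H(B)^{-1}$.

Thus \textsc{Wide} also satisfies the hypothesis of Theorem~\ref{thm:sample}. Outside a negligible event, the matrix $S$ in \textsc{Main} is a $\frac1\beta$-sketch of $A$, and Lemma~\ref{lem:refine} gives $M\approx_{1/N}H^{-1}$. Part (iii) follows from Lemma~\ref{lem:rate}.

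\textsc{Sample} has $qr=O(1)$ rounds, so the whole algorithm makes $O(1)$ calls of each routine. From now on we assume that all of them succeed.

\paragraph{Sizes.}
Put $\bar d=1+d_\nu$. By Theorem~\ref{thm:sample}(i), every input $B$ of \textsc{Wide} has at most $\beta^8\bar d$ rows and $\df(B)\le3d_\nu+3c\log N$. In particular $1+\df(B)\le\beta\bar d$. By the same theorem applied to $B^\top$, every input $C$ of \textsc{Core} has dimensions at most $m:=\min\{N,\beta^9\bar d\}$ and $\df(C)=O(d_\nu+\log N)$. This gives the order of the inverted matrices.

By~\eqref{eq:corecost}, the calls of \textsc{Core} cost $O(d_\nu^\omega)+\wt O(m^2)$ in total. The products with $M_C$ that form $\widehat d$ cost $\wt O(\beta^3m^2)$. Both $\wt O$ terms are at most $\beta^{22}\bar d^2\le N^\eta\bar d^2$.

\paragraph{Work on $A$.}
A row sample $B$ is stored as a sorted list of indices and weights. A product with $B$, with $B^\top$ or with $H=I+\sum_iA_iA_i^\top$ then takes one pass, $O(N)$ operations and $O(d+m)$ words.

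In $\textsc{Sample}(B^\top,\textsc{Core})$, the vector $u\in\R^d$ is stored explicitly. Step 2(c) needs the $r$ products $B^\top g_l$. A column sample is copied to memory in one pass and $O(N+m^2)$ operations, using a lookup table of length $d$.

In $\textsc{Sample}(A,\textsc{Wide})$, we store the $qr^2=O(1)$ vectors $g_l\in\R^d$ instead of $u\in\R^n$. When a pass reaches row $i$, it recomputes $u_i$ from them in $O(1+\nnz(A_i))$ operations. Drawing a row sample thus takes one pass and $O(N)$ operations.

Since $\ell(1/\beta)=O(1)$, a product with $M_B$ or $M$ consists of $O(1)$ vector additions and products with $B$, $B^\top$, $R$, $R^\top$, $H$ and $Z_C$. All vectors involved have length $O(d+m)$. This proves (ii). Apart from the dense work already counted, the set-up performs each of the above tasks $O(1)$ times. Its total cost is $O(N+N^\eta\bar d^2+d_\nu^\omega)$, and (i) follows from~\eqref{eq:young}.

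\paragraph{The estimate $\widehat d$.}
For the final $B$ and $C$, Theorem~\ref{thm:sample}(ii) gives $|\df(B)-d_\nu|\le3\bar d/\beta$ and $|\df(C)-\df(B)|\le6\bar d/\beta$. For $P\succeq0$, the average of $g^\top Pg$ over $s$ standard Gaussian vectors is within a factor $1\pm\theta$ of $\tr P$, except with probability $2e^{-s\theta^2/8}$~\cite{RA15}. Take $P=CM_CC^\top$ and $\theta=1/\beta$, and note that $\tr P$ is within a factor $1\pm3/N$ of $\df(C)$. Outside a negligible event,
\[
|\widehat d-\df(C)|\le2\df(C)/\beta\le4\bar d/\beta .
\]
The total error is at most $13\bar d/\beta\le N^{-\eta/50}\bar d$, because $q\le23/\eta$. This proves (iv).

We have excluded $O(1)$ negligible events. Their total probability is $O(N^{-a-1})\le N^{-a}$.

\section{Subspace Embedding Properties}\label{sec:embed}

The first result shows that an oblivious sketch reveals whether it is large enough. The spectral bound in part (i), and its proof, are those of~\cite[Theorem 1]{CNW16}.

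\begin{theorem}\label{thm:trace}
Let $X$ be fixed and let $S$ be a $(k,\theta,\delta)$-embedding with $\theta\le1/2$. With probability at least $1-2\delta$, the following hold.
\begin{enumerate}
\item[(i)] If $\df(X)\le k$, then $S$ is a $\theta$-sketch of $X$ and $\frac12\df(X)\le\df(SX)\le3\df(X)$.
\item[(ii)] If $\df(X)>k$, then $\df(SX)\ge k/2$.
\end{enumerate}
\end{theorem}

The second result shows that the samples of Algorithm~\ref{alg:sample} take the right size on their own.

\begin{theorem}\label{thm:sample}
Let $X$ have at most $N$ rows and at most $N$ columns, and put $\bar d=1+\df(X)$. Suppose that each call $\textsc{Inv}(Y)$, conditionally on the past, returns $M_Y\approx_{1/2}H(Y)^{-1}$ with probability $1-O(N^{1-c})$. Then, with probability $1-O(N^{1-c})$, the following hold.
\begin{enumerate}
\item[(i)] Every sample $Y$, including the final one $Y=SX$, has at most $\beta^8\bar d$ rows and satisfies $\df(Y)\le3\df(X)+3c\log N$.
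\item[(ii)] The output $S$ is a $\frac1\beta$-sketch of $X$, with $\|S\|^2\le N$ and $|\df(SX)-\df(X)|\le3\bar d/\beta$.
\end{enumerate}
\end{theorem}

\section{Proofs of Results in Section~\ref{sec:embed}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:trace}}

Suppose that $\df(X)\le k$. The case $X=0$ is trivial. Otherwise, take a thin singular value decomposition $XH(X)^{-1/2}=UDV^\top$ with non-increasing diagonal. Then $\|D\|\le1$ and $\|D\|_F^2=\df(X)$. Split $U$ and $D$ into consecutive blocks $U_i$ and $D_i$ of $k$ columns, the last one possibly smaller. For $i\ge2$ we have $\|D_i\|^2\le\|D_{i-1}\|_F^2/k$, so $\sum_i\|D_i\|^2\le2$.

Put $\Delta=S^\top S-I$. The embedding property, applied to the columns of $U_i$ and $U_j$ together, gives $\E\|U_i^\top\Delta U_j\|^\ell\le\delta(\theta/2)^\ell$. Moreover,
\[
\|DU^\top\Delta UD\|^2\le\sum_{i,j}\|D_i\|^2\,\|D_j\|^2\,\|U_i^\top\Delta U_j\|^2 .
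\]
Minkowski's inequality in $L^{\ell/2}$ now gives $\E\|DU^\top\Delta UD\|^\ell\le\delta\theta^\ell$. By Markov's inequality, $S$ is a $\theta$-sketch of $X$ with probability at least $1-\delta$.

Let $T$ be as in Lemma~\ref{lem:df}. Then $T-\df(X)=\sum_lD_{ll}^2\,(U^\top\Delta U)_{ll}$, which has $L^\ell$ norm at most $\delta^{1/\ell}\,\frac\theta2\df(X)$. So $|T-\df(X)|\le\frac\theta2\df(X)$ with probability at least $1-\delta$. On both events, Lemma~\ref{lem:df} gives
\[
\tfrac12\df(X)\le\tfrac{1-\theta/2}{1+\theta}\df(X)\le\df(SX)\le\tfrac{1+\theta/2}{1-\theta}\df(X)\le3\df(X).
\]

Now suppose that $\df(X)>k$. By continuity, there is a deterministic $s\in(0,1)$ with $\df(sX)=k$. Part (i), applied to $sX$, gives $\df(SX)\ge\df(sSX)\ge k/2$.

\subsection{Proof of Theorem~\ref{thm:sample}}

Zero rows of $X$ affect only the sample sizes, so we omit them from sums that involve $1/u_i$. Write $\tau_i=\tau_i(X)$ and $z_i=H(X)^{-1/2}X_i$. Then $\|z_i\|^2=\tau_i$ and $\sum_iz_iz_i^\top\preceq I$.

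Consider one round, with parameter $\pi=\pi_j\le1$. We condition on the past and suppose that $u_i\ge\tau_i$ for all $i$, which is true initially. Let $\xi_i$ be the indicator that row $i$ is kept, and let $u'$ be the updated vector. Put $v_i=X_i^\top H(Y)^{-1}X_i$, and let $\mathcal V$ be the event $M_Y\approx_{1/2}H(Y)^{-1}$. Given $Y$ and $M_Y$, the vectors $g_l$ are independent centered Gaussians with covariance $M_YH(Y)M_Y$. Hence, on $\mathcal V$,
\begin{align}\label{eq:var}
\tfrac14v_i\le\operatorname{Var}(g_l^\top X_i)\le\tfrac94v_i .
\end{align}

\subsubsection*{The weights remain overestimates}
The matrices $\xi_iz_iz_i^\top/u_i$ have norm at most $1$, and their expectations sum to at most $I$. Apply~\eqref{eq:bern} with $R=\mu=1$ and $t=\beta/8$. Except with probability $2Ne^{-\Omega(\beta)}$,
\[
H(Y)\preceq(2+\beta/8)\,H(X)\preceq(\beta/4)\,H(X),
\]
and so $v_i\ge4\tau_i/\beta$. On this event and $\mathcal V$, the variance in~\eqref{eq:var} is at least $\tau_i/\beta$. Each event $\beta^2(g_l^\top X_i)^2<\tau_i$ then has probability at most $\beta^{-1/2}$, and all $r$ of them occur with probability at most $\beta^{-r/2}=N^{-c}$. A union bound shows that $u_i'\ge\tau_i$ for all $i$ with probability $1-O(N^{1-c})$.

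\subsubsection*{The effective dimension of a sample}
Lemma~\ref{lem:df} gives $\df(Y)\le\df(X)+T$ with $T=\sum_i\xi_i\tau_i/u_i$. The terms of $T$ are independent and lie in $[0,1]$, and $\E T\le\df(X)$. Therefore
\begin{align}\label{eq:Edf}
\E\,\df(Y)\le2\df(X).
\end{align}
Apply~\eqref{eq:bern} with $R=1$, $\mu=\df(X)$ and $t=\mu+3c\log N$. It shows that $\df(Y)\le3\df(X)+3c\log N$, except with probability $2N^{-c}$.

\subsubsection*{The total weight decreases}
We use the leave-one-out argument of~\cite{CLMMPS15}. Let $Y_{-i}$ be the sample without row $i$, and let $v_i^-=X_i^\top H(Y_{-i})^{-1}X_i$. Then $v_i^-\ge v_i$, and $v_i^-$ is independent of $\xi_i$. By the Sherman--Morrison formula, a kept row $i$ contributes $v_i^-/(u_i+v_i^-)$ to $\df(Y)$. So
\[
\E\,\df(Y)=\pi\sum_i\E\,\frac{u_iv_i^-}{u_i+v_i^-}\ge\frac\pi2\sum_i\E\min\{u_i,v_i\}.
\]
On $\mathcal V$, the bound~\eqref{eq:var} shows that the expectation of $u_i'$ over the Gaussian vectors is at most $\frac94r\beta^2\min\{u_i,v_i\}$. Together with~\eqref{eq:Edf}, this gives
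\[
\E\Big[\mathbf 1_{\mathcal V}\sum_iu_i'\Big]\le\frac{9r\beta^2\df(X)}{\pi}.
\]
By Markov's inequality, the probability that $\mathcal V$ holds and $\sum_iu_i'>\beta^4\bar d/\pi$ is at most $9r/\beta^2\le1/\beta$.

Call a round \emph{sound} if it starts with $u_i\ge\tau_i$ for all $i$ and $\mathcal V$ holds. We have shown that all $qr$ rounds are sound with probability $1-O(N^{1-c})$. The weights never increase. So if stage $j$ ends with total weight above $\beta^4\bar d/\pi_j$, then each of its $r$ rounds does too. By successive conditioning, the probability that this happens with all these rounds sound is at most $\beta^{-r}\le N^{-c}$. Hence, with probability $1-O(N^{1-c})$,
\begin{align}\label{eq:weight}
\sum_iu_i\le\beta^4\bar d/\pi_j\qquad\text{at the end of every stage }j .
\end{align}
With $\pi_0=1/N$, this also holds at the start.

\subsubsection*{Sample sizes}
By~\eqref{eq:weight} for stage $j-1$, a sample in stage $j$ has conditional expected size at most $\beta^5\bar d$. Since $\pi_q=1$, the final sample has conditional expected size at most $\beta^7\bar d+1$. By~\eqref{eq:bern}, each sample has at most $\beta^8\bar d$ rows, except with probability $2e^{-\Omega(\beta)}$.

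\subsubsection*{The final sample}
We have $\|S\|^2\le\max_i1/p_i\le N$. Condition on final weights with $u_i\ge\tau_i$, and let $\xi_i$ now refer to the final sample. Each matrix $\xi_iz_iz_i^\top/p_i$ is either deterministic or of norm at most $\beta^{-3}$. By~\eqref{eq:bern} with $R=\beta^{-3}$, $\mu=1$ and $t=1/\beta$, the matrix $S$ is a $\frac1\beta$-sketch of $X$, except with probability $2Ne^{-\beta/3}$.

Apply the same inequality to the scalar $T=\sum_i\xi_i\tau_i/p_i$, with $\mu=\bar d$ and $t=\bar d/\beta$. It gives $|T-\df(X)|\le\bar d/\beta$, except with probability $2e^{-\beta/3}$. Lemma~\ref{lem:df} then yields $|\df(SX)-\df(X)|\le3\bar d/\beta$. This proves (ii). It also gives the bound on $\df(SX)$ in (i), and completes the proof.

\end{document}
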